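\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pe}{P_e}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sol}{\operatorname{sol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ep}{\eta_{\mathrm{prec}}}

\title{The Best Symbol Error Exponent of\\ Box-relaxation Decoders on Channels\\ with Given Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large square Gaussian MIMO channels with BPSK signals, the box-relaxation optimization (BRO) decoder is $3$ dB away from the matched-filter bound at high SNR. We determine how much of this loss can be recovered by changing the channel, by linear precoding, or by replacing least squares with another convex loss. For uniform PAM symbols in Gaussian noise, with ties between minimizers broken lexicographically, we prove a lower bound on the symbol error probability for every real channel matrix and every convex loss. The bound depends on the channel only through its singular values. For large systems with a bounded limiting spectrum, a random rotation of the symbols attains its high-SNR exponent. Hence, no rotation and no convex loss improves the known exponent for Gaussian channels. For BPSK with between $n/2$ and $n$ receive antennas and $n$ transmit antennas, the best channel of the same energy gains exactly a factor of two in the exponent. On the square Gaussian channel, the best linear precoder of the same power reduces the $3$ dB gap to $2.27$ dB and no further. The main tool is an inequality for the inverses of random principal submatrices of an arbitrary positive definite matrix.
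\end{abstract}

\section{Introduction}

A standard way to detect symbols in a large multiple-input multiple-output (MIMO) system is to solve a least-squares problem over the convex hull of the constellation and to round the result \cite{Tan,Yener}. Thrampoulidis, Xu and Hassibi \cite{TXH} found the limiting symbol error rate (SER) of this decoder on iid Gaussian channels with $\delta$ receive antennas per transmit antenna. For BPSK signals at high SNR it is $Q(\sqrt{(\delta-1/2)\SNR})$, where $Q$ is the standard normal tail, while the matched-filter bound (MFB) is $Q(\sqrt{\delta\,\SNR})$. A designer who wants to keep this decoder has several ways to attack the term $1/2$. The transmitter can precode, the signatures of a code-division system can be chosen freely, and the receiver can filter the residual or measure it with a different loss. In this paper we find the largest improvement that these choices allow at high SNR.

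\subsection{Problem formulation}

The receiver observes $y=Ax_0+z$. The matrix $A\in\R^{m\times n}$ is known and \emph{arbitrary}, and $z\sim\Nn(0,\sigma^2I_m)$ is independent of $x_0$. Until Section~\ref{sec:PAM}, $x_0$ is uniform on $\{\pm1\}^n$ and $\SNR=1/\sigma^2$. We write $\mu_A$ for the empirical distribution of the $n$ eigenvalues of $A^TA$. The \emph{Gaussian channel} has iid $\Nn(0,1/n)$ entries and $m/n\to\delta$. Statements about it refer to almost every realization.

\noindent\textbf{Box-relaxation decoders}. Let $\Lc:\R^m\to\R$ be any convex function, which may depend on $A$ and $\sigma$. The decoder computes
\begin{equation}\label{eq:BRO}
\hat x\in\arg\min_{x\in[-1,1]^n}\Lc(y-Ax)
\end{equation}
and rounds each entry to a nearest symbol $x_i^*$. The usual decoder has the least-squares loss $\Lc=\|\cdot\|^2$. If \eqref{eq:BRO} has several minimizers, $\hat x$ is the lexicographically smallest one. This convention is in force throughout.

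\noindent\textbf{Symbol error exponent}. The symbol error probability is the expected SER,
\[
\Pe:=\frac1n\sum_{i=1}^n\Pro(x_i^*\ne x_{0,i}).
\]
A family $\Pe=\Pe(n,\sigma)$ has \emph{exponent} $\eta$ if
\[
\lim_{\sigma\to0}\ \limsup_{n\to\infty}\big|2\sigma^2\log(1/\Pe)-\eta\big|=0 .
\]
Exponents $\eta_1>\eta_2>0$ correspond to a high-SNR gap of $10\log_{10}(\eta_1/\eta_2)$ dB. On the Gaussian channel, the MFB, the least-squares BRO and the zero-forcing decoder have exponents $\delta$, $\delta-1/2$ and $\delta-1$, when these numbers are positive \cite{TXH}.

\subsection{Contribution and related work}

We prove a lower bound on $\Pe$ in terms of $\mu_A$ alone. It holds in every dimension and assumes nothing about the singular vectors, the column norms or the conditioning of $A$. We then show that its exponent is attained for every bounded limiting spectrum. This reduces the design of channels and precoders for the BRO to an optimization over spectra, which we solve.

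Work subsequent to \cite{TXH} has refined the Gaussian analysis and widened the class of random channels. Hu and Lu \cite{HuLu} proved a Poisson limit for the number of errors. Gerbelot, Abbara and Krzakala \cite{GAK} derived the squared error of convex penalized regression with rotationally invariant matrices, and Bereyhi et al.\ \cite{Bereyhi} treated box-constrained detectors on such channels by the replica method. Dudeja, Sen and Lu \cite{DSL} showed that the error of regularized least squares depends only on the spectrum when the right singular vectors are sufficiently generic. Liu et al.\ \cite{Liu} use random transforms as precoders for message-passing receivers. Our result on random rotations belongs to this line of work. These analyses evaluate particular classes of matrices, and they leave open whether a sparse, spatially coupled or otherwise engineered matrix does better. The converse that excludes this is our main contribution. For the noiseless problem, face counting shows that the threshold $\delta=1/2$ is shared by all matrices in general position \cite{DT}. We know of no earlier sharp converse for the SER of the BRO in noise.

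For \emph{linear} receivers, the optimality of a power allocation followed by an equalizing rotation is classical \cite{Palomar}. Its proof uses the closed form of the receiver, which the BRO lacks. We pass instead to random column subsets of $A$. The mean noise amplification of such subsets was studied by Haikin and Zamir \cite{HZ}, who conjectured that equiangular tight frames are optimal among unit-norm frames. Our problem prescribes the whole spectrum. Under that constraint a random rotation does not minimize the mean amplification, and a tail inequality is needed (Section~\ref{sec:tech}).

\subsection{Paper Organization}

Section~\ref{sec:BPSK} presents the results for BPSK. Section~\ref{sec:PAM} gives their general form for $M$-PAM, including the finite-dimensional bound. Section~\ref{sec:proof} states the matrix inequality, Theorem~\ref{thm:tech}, and proves the theorems. Section~\ref{sec:disc} lists open questions, and the Appendix contains the remaining calculations.

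\section{The BRO Decoder for BPSK signals}\label{sec:BPSK}

\subsection{Optimal SER performance}

Let $\mu$ be a probability measure on $[0,\infty)$. If $\mu(\{0\})<1/2$, let $\eta_*$ be the unique positive solution of
\begin{equation}\label{eq:etaB}
\int\frac{\eta_*}{\eta_*+\lambda}\,d\mu(\lambda)=\frac12 .
\end{equation}
Otherwise, let $\eta_*=0$.

\begin{thm}[Best exponent for BPSK]\label{thm:BPSK}
Let $A=A_n$ be any sequence of matrices such that $\mu_A\to\mu$ weakly.

(a) For every $\eta>\eta_*$ there are $n_0$ and $\sigma_0>0$ such that
\[
\Pe>e^{-\eta\,\SNR/2}
\]
for all $n\ge n_0$, all $\sigma\le\sigma_0$ and all convex losses.

(b) Suppose that $\sup_n\|A\|<\infty$ and $\eta_*>0$. Let $O$ be an independent Haar orthogonal matrix, and let $\Pe$ be the error probability of the least-squares BRO on the channel $AO$, averaged over $O$. Then
\[
\lim_{\sigma\to0}\ \limsup_{n\to\infty}\Big|\frac{\Pe}{Q(\sqrt{\eta_*\SNR})}-1\Big|=0 .
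\]
\end{thm}

This is the case $M=2$ of Theorem~\ref{thm:PAM}(b),(c). We make two remarks.

\subsubsection{On the definition of $\eta_*$}
The integral in \eqref{eq:etaB} is the per-symbol error of linear MMSE estimation at noise variance $\eta_*$. The best exponent of the BRO is therefore the noise level at which the linear MMSE equals half of the signal power.

\subsubsection{On ties}
There are no ties if $A$ has full column rank and $\Lc$ is strictly convex. For least squares, their probability tends to zero on the Gaussian channel with $\delta>1/2$ and on the channels of part (b); see Appendix~\ref{app:ties}. In general, the lower bound also holds if one selects the minimizer with the most errors.

\subsection{Comparison to the Gaussian channel}

For the Gaussian spectrum, \eqref{eq:etaB} gives $\eta_*=(\delta-1/2)_+$. The high-SNR formula of \cite{TXH} is thus a limit for every matrix with that spectrum. In particular, its exponent cannot be improved by rotating the symbols or by changing the convex loss, even with full knowledge of $A$.

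Next, let the spectrum vary, keeping only the dimensions and the energy $\tr(A^TA)\le m$ of the Gaussian channel. For $1/2<\delta\le1$, Corollary~\ref{cor:chan} gives the best exponent $2\delta-1$.
\begin{center}
\emph{For $1/2<\delta\le1$, the best channel for the BRO gains exactly $10\log_{10}2$ dB over the Gaussian channel at high SNR.}
\end{center}

\subsection{Precoding vs the matched-filter bound}

Suppose that the transmitter knows the square Gaussian channel $A$ and sends $Px_0$, where $P\in\R^{n\times n}$ and $\tr(PP^T)\le n$. By Corollary~\ref{cor:prec}, the best exponent is approximately $0.593$. The exponent without precoding is $1/2$, and the MFB of the unprecoded channel has exponent $1$.
\begin{center}
\emph{Linear precoding can recover $0.74$ dB of the $3.01$ dB gap. No choice of linear precoder and convex loss recovers more.}
\end{center}

\section{Extension to M-PAM constellations}\label{sec:PAM}

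\subsection{Setting}

Let $M\ge2$ be even, and let the entries of $x_0$ be iid uniform on $\{\pm1,\pm3,\dots,\pm(M-1)\}$. The box in \eqref{eq:BRO} becomes $[-(M-1),M-1]^n$. The exponent is still defined in terms of $\sigma^2$. Put $p:=1-1/M$ and
\[
\Psi_\mu(\eta):=\int\frac{\eta}{\eta+(M-1)\lambda}\,d\mu(\lambda),\qquad\eta>0 .
\]
Unless $\mu$ is concentrated at $0$, this function increases continuously and strictly from $\mu(\{0\})$ to $1$. If $\mu(\{0\})<1/M$, define $\eta_*$ by $\Psi_\mu(\eta_*)=1/M$. Otherwise, let $\eta_*=0$. In both cases, $\Psi_\mu(\eta)>1/M$ for all $\eta>\eta_*$.

\subsection{SER performance}

\begin{thm}[Best exponent for M-PAM]\label{thm:PAM}
(a) There is an absolute constant $C$ such that for all $m,n,M$, all $A\in\R^{m\times n}$, all convex losses and all $\sigma,s>0$,
\begin{equation}\label{eq:main}
\Pe\le e^{-s/2}\quad\Longrightarrow\quad
\Psi_{\mu_A}(s\sigma^2)\le\frac1M+\frac{CM}{s^{1/5}} .
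\end{equation}

(b) Fix $M$ and suppose that $\mu_A\to\mu$ weakly. For every $\eta>\eta_*$ there are $n_0$ and $\sigma_0>0$ such that $\Pe>e^{-\eta/(2\sigma^2)}$ for all $n\ge n_0$, all $\sigma\le\sigma_0$ and all convex losses.

(c) Suppose in addition that $\sup_n\|A\|<\infty$ and $\eta_*>0$. For the least-squares BRO on the channel $AO$, with $\Pe$ averaged over an independent Haar orthogonal $O$,
\[
\lim_{\sigma\to0}\ \limsup_{n\to\infty}\Big|\frac{\Pe}{2p\,Q(\sqrt{\eta_*}/\sigma)}-1\Big|=0 .
\]
\end{thm}

Parts (a) and (b) also cover square QAM on complex channels with circular Gaussian noise, through the real representation of the channel.

For the Gaussian channel, $\psi(x)=\int(1+x\lambda)^{-1}d\mu$ satisfies the Marchenko--Pastur equation $1-\psi=\delta x\psi/(1+x\psi)$ \cite{TV}. If $\delta>p$, setting $\psi=1/M$ and $x=(M-1)/\eta_*$ gives
\[
\eta_*=\delta-1+1/M .
\]
This is the exponent found in \cite{TXH}. The next two corollaries, proved in Appendix~\ref{app:cor}, optimize over the spectrum.

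\begin{cor}[Best channel]\label{cor:chan}
Let $m/n\to\delta\in(0,\infty)$. The infimum of $\Pe$ over all $A\in\R^{m\times n}$ with $\tr(A^TA)\le m$ and all convex losses has exponent $M(\delta-1+1/M)_+$ if $\delta\le1$, and $\delta$ if $\delta\ge1$.
\end{cor}

\begin{cor}[Best precoder]\label{cor:prec}
Suppose that $\mu_A\to\mu$ weakly, $\sup_n\|A\|<\infty$ and $\mu(\{0\})<1/M$. Define $\nu>0$ and $J$ by
\begin{gather*}
\int\min\Big\{1,\frac{\nu}{\sqrt\lambda}\Big\}d\mu(\lambda)=\frac1M,\\
J:=\int_{\lambda>\nu^2}\Big(\frac1{\nu\sqrt\lambda}-\frac1\lambda\Big)d\mu(\lambda).
\end{gather*}
The infimum of $\Pe$ on the channel $AP$, over all $P\in\R^{n\times n}$ with $\tr(PP^T)\le n$ and all convex losses, has exponent
\[
\ep=(M-1)/J .
\]
\end{cor}

The least-squares loss attains the exponent in both corollaries.

For the square Gaussian channel, $\sqrt\lambda$ has density $\sqrt{4-u^2}/\pi$ on $[0,2]$. With $\nu=2\sin\varphi$ and $\ell=\log\cot(\varphi/2)$, the two integrals give
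\begin{gather*}
\varphi-\sin\varphi\cos\varphi+2\ell\sin\varphi=\frac{\pi}{2M},\\
\pi J=\frac{\ell}{\sin\varphi}-2\cot\varphi+\frac\pi2-\varphi .
\end{gather*}
Table~\ref{tab} lists some numerical values. As $M\to\infty$ we have $\varphi\ell\sim\pi/(4M)$ and $\ell\sim\log M$. Hence $\ep\sim\pi^2/(4\log^2M)$, compared with $1/M$ without precoding.

\begin{table}[t]
\centering
\caption{High-SNR gap between the BRO and the unprecoded MFB on the square Gaussian channel.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & BPSK & 4-PAM & 8-PAM\\
\midrule
No precoder \cite{TXH} & 3.01 dB & 6.02 dB & 9.03 dB\\
Best precoder and loss & 2.27 dB & 5.17 dB & 7.29 dB\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of main result}\label{sec:proof}

We first show that the BRO behaves as if each symbol were revealed to it with probability $1/M$. A small $\Pe$ then forces almost all diagonal entries of the inverse of a random principal submatrix to be small. Finally, a matrix inequality turns this into a condition on the spectrum.

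A \emph{$p$-random set} $S\subseteq\{1,\dots,n\}$ contains each index independently with probability $p$, and $q:=1-p$. For a positive definite matrix $H$, we write $H_S$ for its principal submatrix on $S$, and $K_S$ for $H_S^{-1}$ padded with zeros to size $n\times n$. The columns of $A$ indexed by $S$ form $A_S$. We abbreviate ``with probability approaching one'' to w.p.a.1.

\subsection{Main technical result}\label{sec:tech}

\begin{thm}[Inverses of random submatrices]\label{thm:tech}
Let $H\succeq aI_n$ with $a>0$, and let $S$ be $p$-random with $1/2\le p<1$. For $\theta>0$, put
\[
\kappa:=\frac1{pn}\,\E\,\#\{j:(K_S)_{jj}>\theta\}.
\]
Then, for every $D>0$,
\begin{equation}\label{eq:tech}
\frac1n\tr\Big(I+\frac{p\theta}{q}H\Big)^{-1}\le q+\frac{\sqrt{\kappa e^{D}}+D^{-1/2}}{a\theta}.
\end{equation}
\end{thm}

The proof, given in Section~\ref{sec:techproof}, compares $\E K_S$ with a resolvent of $H$. An exact identity of this kind is known when $S$ is a determinantal sample adapted to $H$ \cite{MDK}. Here $S$ ignores $H$.

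The tail quantity $\kappa$ cannot be replaced by a bound on the mean of $(K_S)_{jj}$. To see this, take $p=1/2$ and let $H$ have two diagonal blocks of equal size. One is the identity. The other is Haar rotated, with eigenvalues $\epsilon$ and $\epsilon^{-2}$ in equal proportions. By Lemma~\ref{lem:Haar} below, the average of $(K_S)_{jj}$ over $j\in S$ tends to $\theta=(1+\sqrt\epsilon)/2$. For small $\epsilon$, the left side of \eqref{eq:tech} is then close to $7/12>q$. A Haar rotation of the whole matrix would give an average close to $1$.

\subsection{Reduction to a random box}

Write $w=x-x_0$. For fixed $z$, order $\R^n$ by declaring $u\prec v$ when $(\Lc(z-Au),u_1,\dots,u_n)$ is lexicographically smaller than the corresponding vector for $v$. Every nonempty compact set $B$ has a unique least element $\sol_z(B)$. Convexity of $\Lc$ gives
\begin{equation}\label{eq:qc}
u\prec v\ \Longrightarrow\ v+\epsilon(u-v)\prec v\qquad(0<\epsilon\le1).
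\end{equation}
The error vector $\hat x-x_0$ equals $\sol_z$ of the box shifted by $-x_0$.

\begin{lem}[Random box]\label{lem:box}
There is a random box $B=I_1\times\dots\times I_n$, with iid sides and independent of $z$, such that $\hat x-x_0=\sol_z(B)$. Each side is $\{0\}$ with probability $1/M$, and otherwise contains $[-2,2]$.
\end{lem}

The exchange used in the proof is familiar from the orientations of the cube associated with complementarity problems and convex programs \cite{SW,GS}.

\begin{proof}
Let $b=2(M-1)$. The sides of the shifted box are iid, and each takes $M$ equally likely values. The two extreme symbols give $[0,b]$ and $[-b,0]$. The other symbols give intervals containing $[-2,2]$.

Fix $z$, an index $j$, and all sides but the $j$th. Let $B_+,B_-,B_0,B_1$ be the boxes whose $j$th sides are $[0,b]$, $[-b,0]$, $\{0\}$ and $[-b,b]$. We claim that, as multisets,
\[
\{\sol_z(B_+),\sol_z(B_-)\}=\{\sol_z(B_1),\sol_z(B_0)\}.
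\]
Let $u=\sol_z(B_1)$ and suppose that $u_j\ge0$; the other case is symmetric. Then $u=\sol_z(B_+)$. Let $v=\sol_z(B_-)$. If $v_j<0$, then $u\prec v$, and \eqref{eq:qc} with small $\epsilon$ gives a smaller point of $B_-$. Hence $v_j=0$ and $v=\sol_z(B_0)$, which proves the claim.

Apply this exchange for $j=1,\dots,n$ in turn. For each $z$, we obtain a bijection that preserves $\sol_z$, from the $M^n$ shifted boxes to the $M^n$ boxes in which the two extreme intervals are replaced by $\{0\}$ and $[-b,b]$. Let $B$ be the image of the shifted box. It is uniform on the second family for every $z$.
\end{proof}

From now on, $\hat w(z):=\sol_z(B)$ and $S:=\{j:I_j\ne\{0\}\}$. The set $S$ is $p$-random. With $N:=\#\{j:|\hat w_j|>1\}$, the rounding rule gives
\begin{equation}\label{eq:N}
\E N\le n\Pe\le\E\,\#\{j:|\hat w_j|\ge1\}.
\end{equation}

\subsection{From error events to inverse submatrices}

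\begin{lem}\label{lem:tail}
Let $s\ge1$, $a=s^{-1/5}$ and $H=A^TA/(s\sigma^2)+aI$. If $\Pe\le e^{-s/2}$, then
\[
\E\,\#\{j:(K_S)_{jj}>1+8a\}\le30\,n\sqrt s\,e^{-as/4}.
\]
\end{lem}

Given suitable side information, $\hat w$ will be nearly Gaussian, whatever the loss. Conditioning on a randomized selection in order to obtain a smoothly weighted Gaussian is an idea from selective inference \cite{TT}.

We use the following consequence of the Gaussian logarithmic Sobolev inequality \cite{Gross} and the transportation inequality \cite{Tal}. Let $\phi$ be a Gaussian measure with covariance at most $I/\gamma$. Let $f$ be Lipschitz with $\int f^2d\phi=1$. Then there is a coupling of $W\sim f^2d\phi$ and $Y\sim\phi$ with
\begin{equation}\label{eq:LSI}
\E\|W-Y\|^2\le\frac4{\gamma^2}\int\|\nabla f\|^2d\phi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
\emph{Step 1: translations.} Fix $B$ and $F\subseteq S$, and let
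\[
Z_F:=\{z:|\hat w_j(z)|<2\text{ for all }j\in F\}.
\]
Let $B^F$ be $B$ with the sides in $F$ replaced by $\R$. If $z\in Z_F$, then \eqref{eq:qc} shows that $\hat w(z)$ is the least element of $B^F$. Let $v$ be supported on $F$. Translation by $v$ preserves $B^F$ and carries the order for $z$ to the order for $z+Av$. So $\hat w(z)+v$ is the least element of $B^F$ for $z+Av$. It follows that $z+Av\in Z_F$ if and only if $(\hat w(z)+v)_F\in(-2,2)^F$, and in that case
\[
\hat w(z+Av)=\hat w(z)+v .
\]

Taking $v$ small shows that $A_F$ is injective if $Z_F\neq\emptyset$. Write $z=r+A_Fu$ with $r$ orthogonal to the range of $A_F$. For each $r$, the section of $Z_F$ is either empty or of the form $\{u:u+b(r)\in(-2,2)^F\}$. On this section $\hat w_F=u+b(r)$, and the other coordinates of $\hat w$ are constant.

\emph{Step 2: a conditional law.} Let $\chi(x)=1$ for $|x|\le1$, $\chi(x)=\cos^2(\pi(|x|-1)/2)$ for $1<|x|<2$, and $\chi(x)=0$ otherwise. Given $(B,z)$, form a set $\Fc$ by keeping each $j\in S$ independently with probability $\chi(\hat w_j)$. Then $z\in Z_\Fc$ and $|S\setminus\Fc|\le N$. Also let $\zeta=\hat w+(as)^{-1/2}g$, where $g$ is an independent standard Gaussian vector.

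Condition on $B$, on $\Fc=F$, on $r$ and on $\zeta_F$. By Step 1, the factors $1-\chi(\hat w_j)$ with $j\in S\setminus F$ do not depend on $u$. Thus $W:=\hat w_F$ has conditional density proportional to
\[
\exp\Big(-\frac{\|A_F(w-b(r))\|^2}{2\sigma^2}-\frac{as}2\|w-\zeta_F\|^2\Big)\prod_{j\in F}\chi(w_j).
\]
The exponential factor defines a Gaussian measure $\phi$ with covariance $H_F^{-1}/s\preceq I/(as)$. Apply \eqref{eq:LSI} conditionally, with $f$ proportional to the Lipschitz function $\prod_{j\in F}\sqrt{\chi(w_j)}$, and average. This gives
\[
\E\|W-Y\|^2\le\frac1{(as)^2}\E\sum_{j\in\Fc}\Big(\frac{\chi'(\hat w_j)}{\chi(\hat w_j)}\Big)^2\le\frac{\pi^2\,\E N}{(as)^2}.
\]
For the last step, recall that $j$ is kept with probability $\chi(\hat w_j)$, and note that $(\chi')^2/\chi$ is at most $\pi^2$ on $(-2,2)$ and vanishes on $[-1,1]$. If $|Y_j|>1+a$, then $|W_j|>1$ or $|W_j-Y_j|>a$. Since $a^2s\ge1$,
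\begin{equation}\label{eq:Y}
\E\,\#\{j\in\Fc:|Y_j|>1+a\}\le(1+\pi^2)\,\E N .
\end{equation}

\emph{Step 3: counting.} Since $(1+a)^3+a\le1+8a$, an index with $(K_S)_{jj}>1+8a$ satisfies
\[
(K_\Fc)_{jj}>(1+a)^3\quad\text{or}\quad(K_S-K_\Fc)_{jj}>a .
\]
In the first case, $j\in\Fc$ and $Y_j$ is conditionally Gaussian with variance at least $(1+a)^3/s$. Whatever its mean, the conditional probability that $|Y_j|>1+a$ is at least
\[
2Q\big(\sqrt{s/(1+a)}\big)\ge(2\pi s)^{-1/2}e^{-s/2+as/4}.
\]
Here we used $Q(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ and $1/(1+a)\le1-a/2$. By \eqref{eq:Y} and $\E N\le ne^{-s/2}$, the expected number of indices of the first kind is at most $(1+\pi^2)\sqrt{2\pi s}\,ne^{-as/4}$.

By block inversion, $K_S-K_\Fc$ is positive semidefinite with rank at most $|S\setminus\Fc|\le N$. Its norm is at most $\|K_S\|\le1/a$, so its trace is at most $N/a$. The expected number of indices of the second kind is therefore at most $\E N/a^2\le ns^{2/5}e^{-s/2}$. Adding the two bounds proves the lemma.
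\end{proof}

\subsection{Proof of Theorem~\ref{thm:PAM}(a) and (b)}

For $s<1$, \eqref{eq:main} is trivial once $C\ge1$. For $s\ge1$, take $a$ and $H$ as in Lemma~\ref{lem:tail}. Apply Theorem~\ref{thm:tech} with $\theta=1+8a$ and $D=as/8$. The lemma gives $\kappa\le60\sqrt s\,e^{-as/4}$, so the last term of \eqref{eq:tech} is at most
\[
8s^{9/20}e^{-s^{4/5}/16}+\sqrt8\,s^{-1/5}\le C_0a
\]
for an absolute constant $C_0$. We have $p/q=M-1$ and, for $x\ge0$,
\[
1+(M-1)\theta(x+a)\le\theta(1+Ma)\big(1+(M-1)x\big).
\]
Letting $x$ run over the eigenvalues of $A^TA/(s\sigma^2)$, we obtain
\[
\Psi_{\mu_A}(s\sigma^2)\le\theta(1+Ma)\Big(\frac1M+C_0a\Big)\le\frac1M+CMa .
\]
This proves (a).

For (b), weak convergence gives $\Psi_{\mu_A}(\eta)\ge1/M+\epsilon$ for some $\epsilon>0$ and all $n\ge n_0$. With $s=\eta/\sigma^2$, the right-hand inequality in \eqref{eq:main} fails as soon as $CM(\sigma^2/\eta)^{1/5}<\epsilon$. \qed

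\subsection{Proof of Theorem~\ref{thm:tech}}\label{sec:techproof}

\subsubsection{Strategy}
Put $R=H^{1/2}$ and $t=q/(p\theta)$. Suppose that $V=V(S)$ is an $n\times n$ matrix such that
\begin{equation}\label{eq:V}
\E V=0,\qquad V^TRw=w\ \text{ for all $w$ supported on $S$}.
\end{equation}
Let $\Gamma=\E V^TV$. Given $c\in\R^n$, put $v=(H+tI)^{-1}c$. For $w$ supported on $S$ we have $c^Tw=\langle(R+tV)v,Rw\rangle$. Maximizing over such $w$,
\[
c^TK_Sc=\max_w\big(2c^Tw-\|Rw\|^2\big)\le\|(R+tV)v\|^2 .
\]
Taking expectations yields
\[
\E K_S\preceq(H+tI)^{-1}(H+t^2\Gamma)(H+tI)^{-1}.
\]
Take the trace against $H$ and use $\tr(HK_S)=|S|$. With $X:=t^2H(H+tI)^{-2}$, the result is $pn\le\tr H(H+tI)^{-1}+\tr X(\Gamma-I/t)$. Equivalently,
\begin{equation}\label{eq:strategy}
\tr(I+H/t)^{-1}\le qn+\tr X(\Gamma-I/t).
\end{equation}
Note that $0\preceq X\preceq(t/4)I$. It remains to construct $V$ so that the diagonal of $\Gamma$ is not much larger than $1/t$ and its off-diagonal part is small.

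\subsubsection{Dual vectors}
Let $h_1,\dots,h_n$ be the columns of $R$. For a set $T$ and an index $j$, let $u_j(T)$ be the shortest vector $u$ such that
\begin{equation}\label{eq:dual}
\langle u,h_j\rangle=1,\qquad\langle u,h_i\rangle=0\quad(i\in T\setminus\{j\}).
\end{equation}
Explicitly, $u_j(T)=RK_{T\cup\{j\}}e_j$. Hence
\[
f_j(T):=\|u_j(T)\|^2=(K_{T\cup\{j\}})_{jj}\in(0,1/a].
\]
Neither quantity depends on whether $j\in T$. In particular, the numbers $\kappa_j:=\Pro(f_j(S)>\theta)$ have average $\kappa$. If $T\subseteq T'$, then $u_j(T')$ satisfies \eqref{eq:dual}, and Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\|u_j(T')-u_j(T)\|^2=f_j(T')-f_j(T).
\end{equation}

\subsubsection{Removing influential indices}
The vector $u_j(S)$ may depend strongly on a few indices. We weaken this dependence by adding such indices to $S$ at random. This is a continuous version of the greedy selection of influential variables in collective coin flipping \cite{BL}.

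For $\beta\in[0,1]^n$, let $T_\beta$ be the union of $S$ and an independent set that contains each $i$ independently with probability $\beta_i$. Thus $\Pro(i\in T_\beta)=p+q\beta_i$. Let $\Phi_j(\beta)=\E f_j(T_\beta)$, and choose
\[
\beta^j\in\arg\max_{\beta\in[0,1]^n}\Big\{\Phi_j(\beta)-\frac{\|\beta\|^2}{aD}\Big\}.
\]
Comparison with $\beta=0$ and first-order optimality give
\begin{equation}\label{eq:opt}
\|\beta^j\|^2\le D,\qquad
\partial_i\Phi_j(\beta^j)\le\frac{2\beta_i^j}{aD}\ \text{ if }\beta^j_i<1 .
\end{equation}
Define $U_j(S):=\E[u_j(T_{\beta^j})\mid S]$. Since $T_{\beta^j}\supseteq S$, this vector satisfies \eqref{eq:dual} with $T=S$. It does not depend on whether $j\in S$.

The density of the law of $T_{\beta^j}$ with respect to that of $S$ has second moment $\prod_i(1+q(\beta^j_i)^2/p)\le e^D$, because $q\le p$. By the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:diag}
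\E\|U_j\|^2\le\Phi_j(\beta^j)\le\theta+a^{-1}\sqrt{\kappa_je^D}.
\end{equation}

Write $\Delta_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$ for a set function $F$, and put $b_{ij}:=\E\|\Delta_iU_j\|^2$. Whether $i\in S$ affects $T_{\beta^j}$ only when $i$ is not in the added set. So Jensen's inequality, \eqref{eq:pyth} and \eqref{eq:opt} give
\begin{align*}
b_{ij}&\le(1-\beta_i^j)\,\E\,\Delta_if_j(T_{\beta^j})\\
&=\frac{1-\beta_i^j}{q}\,\partial_i\Phi_j(\beta^j)\le\frac{2\beta_i^j}{qaD}.
\end{align*}
Consequently,
\begin{equation}\label{eq:infl}
\sum_{i,j}b_{ij}^2\le\frac{4n}{q^2a^2D}.
\end{equation}

\subsubsection{Completing the proof}
Let $\xi_j$ be the indicator of $j\in S$, and let $V$ have columns
\[
V_j:=q^{-1}(\xi_j-p)\,U_j(S).
\]
As $U_j$ is independent of $\xi_j$, we have $\E V=0$. If $w$ is supported on $S$, then \eqref{eq:dual} gives $\langle V_j,Rw\rangle=q^{-1}(\xi_j-p)w_j=w_j$. So \eqref{eq:V} holds.

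The diagonal entries of $\Gamma$ are $\Gamma_{jj}=(p/q)\E\|U_j\|^2$. By \eqref{eq:diag}, $0\le X_{jj}\le t/4$ and concavity of the square root,
\begin{equation}\label{eq:d}
\sum_jX_{jj}(\Gamma_{jj}-1/t)\le\frac{n\sqrt{\kappa e^D}}{4a\theta}.
\end{equation}
For $i\ne j$, condition on all indicators except $\xi_i$ and $\xi_j$. Then $U_i$ depends only on $\xi_j$, and $U_j$ only on $\xi_i$. Averaging $(\xi_j-p)U_i$ over $\xi_j$ gives $pq\,\Delta_jU_i$, and likewise with $i$ and $j$ exchanged. Therefore
\[
\Gamma_{ij}=p^2\,\E\langle\Delta_jU_i,\Delta_iU_j\rangle,\qquad
\Gamma_{ij}^2\le b_{ij}b_{ji}\le\frac{b_{ij}^2+b_{ji}^2}2 .
\]
By \eqref{eq:infl} and $\|X\|_F\le t\sqrt n/4$,
\begin{equation}\label{eq:o}
\sum_{i\ne j}X_{ij}\Gamma_{ij}\le\frac{tn}{2qa\sqrt D}\le\frac n{a\theta\sqrt D}.
\end{equation}
Substituting \eqref{eq:d} and \eqref{eq:o} into \eqref{eq:strategy} proves the theorem. \qed

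\subsection{Proof of Theorem~\ref{thm:PAM}(c)}

We need a standard random-matrix calculation, which is included in Appendix~\ref{app:Haar}.

\begin{lem}[Haar rotations]\label{lem:Haar}
Under the assumptions of part (c), let $G=O^TA^TAO$, and let $S$ be independent of $O$ with $|S|/n\to p$ in probability. There is $c>0$ such that $G_S\succeq cI$ w.p.a.1. Moreover, $(G_S^{-1})_{jj}\to1/\eta_*$ in probability for $j$ uniform in $S$.
\end{lem}

Apply Lemma~\ref{lem:box} to the channel $AO$, and work on the event $G_S\succeq cI$. Let $\tilde w=G_S^{-1}(AO)_S^Tz$. Given $O$ and $B$, this vector has law $\Nn(0,\sigma^2G_S^{-1})$. The vector $\hat w_S$ minimizes $(w-\tilde w)^TG_S(w-\tilde w)$ over a box that contains $[-2,2]^S$. Comparing it with $\tilde w$ clipped to $[-2,2]^S$ gives
\[
\|\hat w_S-\tilde w\|^2\le C_1\sum_{j\in S}(|\tilde w_j|-2)_+^2,\qquad C_1:=\frac{\sup_n\|A\|^2}c .
\]
For $0<\tau<1$, at most $\|\hat w_S-\tilde w\|^2/\tau^2$ coordinates of the two vectors differ by more than $\tau$. Also, $\E(|g|-x)_+^2\le e^{-x^2/2}$ for a standard normal $g$ and $x\ge0$. By \eqref{eq:N}, Lemma~\ref{lem:Haar} and bounded convergence, every limit point of $\Pe$ as $n\to\infty$ lies between
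\[
2p\,Q\Big(\frac{(1+\tau)\sqrt{\eta_*}}\sigma\Big)-\epsilon\quad\text{and}\quad
2p\,Q\Big(\frac{(1-\tau)\sqrt{\eta_*}}\sigma\Big)+\epsilon,
\]
where $\epsilon=C_1\sigma^2e^{-2\eta_*/\sigma^2}/(\eta_*\tau^2)$. With $\tau=\sigma^3$, both bounds equal $(1+o(1))\,2p\,Q(\sqrt{\eta_*}/\sigma)$ as $\sigma\to0$. \qed

\section{Discussion and Future work}\label{sec:disc}

We have shown that the exponent $\delta-1+1/M$ of \cite{TXH} is one value of a spectral functional that limits the BRO on every channel and for every convex loss. Improving it requires a change of spectrum, and Corollaries~\ref{cor:chan} and~\ref{cor:prec} give the exact gain available under an energy or a power constraint.

Our optimality statements concern exponents. We have not optimized the rate $s^{-1/5}$ in \eqref{eq:main}, and we do not claim that a random rotation is best at a fixed SNR. Finding the best channel in that regime is an open problem.

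The bound is specific to decoders of the form \eqref{eq:BRO}. For instance, the MAP decoder reaches the MFB at high SNR on the square Gaussian channel with BPSK \cite{TZP}. It would be interesting to know whether the bound survives when a separable convex penalty is added to least squares. The exchange in Lemma~\ref{lem:box} does not apply to that decoder.

\appendix

\subsection{Proof of Lemma~\ref{lem:Haar}}\label{app:Haar}

By invariance we may take $G=O^T\Lambda O$, with $\Lambda=\diag(\lambda_i)$, and $S=\{1,\dots,k+1\}$ with $k/n\to p$. We use the following fact \cite{DS}: for $n'\ge k$, the singular values of an $n'\times k$ standard Gaussian matrix are all within $\sqrt k+x$ of $\sqrt{n'}$, except with probability at most $2e^{-x^2/2}$.

Since $\mu(\{0\})<1-p$, there is $\lambda_0>0$ with $\mu((\lambda_0,\infty))>p$. The range of $O_S$ is distributed as the range of an $n\times(k+1)$ standard Gaussian matrix $Z$. Let $Z'$ consist of its rows with $\lambda_i>\lambda_0$. Then
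\[
\lambda_{\min}(G_S)\ge\lambda_0\,s_{\min}(Z')^2/s_{\max}(Z)^2,
\]
which is bounded away from zero w.p.a.1.

For the second claim, take $j=k+1$. Represent the span of the first $k$ columns of $O$ as the range of an $n\times k$ standard Gaussian matrix $Z$ with rows $g_i^T$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $\Lambda^{1/2}Z$. By the Schur complement formula,
\[
1/(G_S^{-1})_{jj}=o^T\Lambda^{1/2}\Pi\Lambda^{1/2}o ,
\]
where $o$ is a uniform unit vector orthogonal to the range of $Z$. The matrix in this quadratic form has bounded norm and vanishes on that range. Given $Z$, the form thus has mean $\tr(\Lambda\Pi)/(n-k)$ and variance $O(1/n)$.

Let $W=Z^T\Lambda Z$, $W_i=W-\lambda_ig_ig_i^T$ and $\omega=\tr W^{-1}$. By the singular value bound and a union bound, there is $c'>0$ such that $W_i\succeq c'nI$ for all $i$, w.p.a.1. The Sherman--Morrison formula gives
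\[
\Pi_{ii}=(1+\lambda_ig_i^TW_i^{-1}g_i)^{-1}.
\]
Given $W_i\succeq c'nI$, the variable $g_i^TW_i^{-1}g_i-\tr W_i^{-1}$ has fourth moment $O(n^{-2})$, and $0\le\tr W_i^{-1}-\omega\le1/(c'n)$. Hence $\max_i|\Pi_{ii}-(1+\lambda_i\omega)^{-1}|\to0$ in probability.

Since $\tr\Pi=n-k$, we get $\int(1+\lambda\omega)^{-1}d\mu_A\to1/M$. Monotonicity in $\omega$ and the definition of $\eta_*$ give $\omega\to(M-1)/\eta_*$. As $\lambda/(1+\lambda\omega)=\omega^{-1}(1-(1+\lambda\omega)^{-1})$,
\[
\frac{\tr(\Lambda\Pi)}{n-k}\to M\cdot\frac{\eta_*}{M-1}\Big(1-\frac1M\Big)=\eta_*
\]
in probability. \qed

\subsection{Supplementary proofs for Section~\ref{sec:PAM}}\label{app:cor}

The proof of Theorem~\ref{thm:PAM}(b) applies uniformly to any class of channels on which $\Psi_{\mu_A}(\eta)\ge1/M+\epsilon$ for large $n$. We use this for both converses.

\subsubsection{Corollary~\ref{cor:chan}}
Let $k=\min\{m,n\}$. At most $k$ eigenvalues of $A^TA$ are nonzero, and their sum is at most $m$. The integrand of $\Psi$ is convex and decreasing in $\lambda$. So, for every $\eta$, $\Psi_{\mu_A}(\eta)$ is smallest when $k$ eigenvalues equal $m/k$. With $d=\min\{\delta,1\}$, this spectrum converges to the law with mass $d$ at $\delta/d$ and mass $1-d$ at $0$. For that law,
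\[
\eta_*=M\delta(1-p/d)_+,
\]
which is the stated value. This proves the converse. If $\eta_*>0$, Theorem~\ref{thm:PAM}(c) attains it, because some rotation is at least as good as the average. If $\eta_*=0$, the bound $\Pe\le1$ suffices. \qed

\subsubsection{Corollary~\ref{cor:prec}}
The optimization is the classical MMSE power allocation \cite{Palomar}. The integral defining $\nu$ increases continuously from $\mu(\{0\})$ to $1$, and it increases strictly while it is below $1$. So $\nu$ is well defined and $J>0$.

Write $A^TA=U\Lambda U^T$. The matrix $(AP)^TAP$ has the same eigenvalues as $\Lambda^{1/2}U^TPP^TU\Lambda^{1/2}$. The latter has diagonal entries $\lambda_i\rho_i$, where $\rho_i\ge0$ and $\sum_i\rho_i\le n$. Put $x=(M-1)/\eta$ and $c_i=\min\{1,\nu/\sqrt{\lambda_i}\}$. We use $(Y^{-1})_{ii}\ge1/Y_{ii}$ for $Y\succ0$, then $1/v\ge2c_i-c_i^2v$ for $v>0$, and finally $c_i^2\lambda_i\le\nu^2$. This gives
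\[
\Psi_{\mu_{AP}}(\eta)\ge\frac1n\sum_i\frac1{1+x\lambda_i\rho_i}\ge\frac1n\sum_i(2c_i-c_i^2)-\nu^2x .
\]
The right side does not depend on $P$. It tends to $1/M+\nu^2(J-x)$, which exceeds $1/M$ whenever $\eta>\ep$. This proves the converse.

For the construction, let $\varrho(\lambda)=1/(\nu\sqrt\lambda)-1/\lambda$ for $\lambda>\nu^2$ and $\varrho(\lambda)=0$ otherwise. This function is bounded and continuous, so $J_n:=\int\varrho\,d\mu_A\to J$. Take
\[
P=U\diag\big(\sqrt{\varrho(\lambda_i)/J_n}\big)\,O
\]
with $O$ Haar. Then $\tr(PP^T)=n$, and the limiting spectrum of $(AP)^TAP$ is the law of $(\sqrt\lambda/\nu-1)_+/J$ under $\mu$. For this law, $\Psi(\ep)=\int\min\{1,\nu/\sqrt\lambda\}\,d\mu=1/M$. Theorem~\ref{thm:PAM}(c) completes the proof. \qed

\subsection{Ties for the least-squares loss}\label{app:ties}

Suppose that every $k$ columns of $A$ are linearly independent, where $k\le n$. We show that the least-squares problem has several minimizers with probability at most $\Pro(|S|\ge k)$.

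Use Lemma~\ref{lem:box} and suppose that $|S|<k$. Let $F\subseteq S$ be the set of indices for which $\hat w_j$ is interior to $I_j$. The residual $z-A\hat w$ is the projection of $z-A_{F^c}\hat w_{F^c}$ onto the orthogonal complement of the range of $A_F$. The pair $(F,\hat w_{F^c})$ takes finitely many values, and no column of $A$ outside $S$ lies in that range. So, almost surely, the residual has nonzero inner product with every column outside $S$.

All minimizers of the original problem have the same residual. The optimality conditions therefore place each coordinate outside $S$ at the same endpoint for all minimizers. Since $A_S$ is injective, the minimizer is unique.

For Gaussian and Haar-rotated channels, we may almost surely take $k=\operatorname{rank}A$. If $\mu(\{0\})<1/M$, then $\liminf k/n>p$, and so $\Pro(|S|\ge k)\to0$.

\begin{thebibliography}{99}\small

\bibitem{Tan} P.~H. Tan, L.~K. Rasmussen, and T.~J. Lim, ``Constrained maximum-likelihood detection in CDMA,'' \emph{IEEE Trans. Commun.}, vol.~49, 2001.

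\bibitem{Yener} A.~Yener, R.~D. Yates, and S.~Ulukus, ``CDMA multiuser detection: A nonlinear programming approach,'' \emph{IEEE Trans. Commun.}, vol.~50, 2002.

\bibitem{TXH} C.~Thrampoulidis, W.~Xu, and B.~Hassibi, ``Symbol error rate performance of box-relaxation decoders in massive MIMO,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018; arXiv:1711.11215.

\bibitem{HuLu} H.~Hu and Y.~M. Lu, ``The limiting Poisson law of massive MIMO detection with box relaxation,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.

\bibitem{GAK} C.~Gerbelot, A.~Abbara, and F.~Krzakala, ``Asymptotic errors for convex penalized linear regression beyond Gaussian matrices,'' arXiv:2002.04372, 2020.

\bibitem{Bereyhi} A.~Bereyhi, S.~Asaad, B.~G\"ade, R.~R. M\"uller, and H.~V. Poor, ``Detection of spatially modulated signals via RLS: Theoretical bounds and applications,'' arXiv:2011.06890, 2020.

\bibitem{DSL} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

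\bibitem{Liu} L.~Liu, Y.~Chi, S.~Huang, and Z.~Zhang, ``Random multiplexing,'' arXiv:2512.24087.

\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting the faces of randomly-projected hypercubes and orthants, with applications,'' \emph{Discrete Comput. Geom.}, vol.~43, 2010.

\bibitem{Palomar} D.~P. Palomar, J.~M. Cioffi, and M.~A. Lagunas, ``Joint Tx-Rx beamforming design for multicarrier MIMO channels: A unified framework for convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~51, 2003.

\bibitem{HZ} M.~Haikin and R.~Zamir, ``Analog coding of a source with erasures,'' in \emph{Proc. IEEE ISIT}, 2016; arXiv:1602.03498.

\bibitem{TV} A.~M. Tulino and S.~Verd\'u, \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.

\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause, ``Convergence analysis of block coordinate algorithms with determinantal sampling,'' in \emph{Proc. AISTATS}, 2020.

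\bibitem{SW} A.~Stickney and L.~Watson, ``Digraph models of Bard-type algorithms for the linear complementarity problem,'' \emph{Math. Oper. Res.}, vol.~3, 1978.

\bibitem{GS} B.~G\"artner and I.~Schurr, ``Linear programming and unique sink orientations,'' in \emph{Proc. ACM-SIAM SODA}, 2006.

\bibitem{TT} X.~Tian and J.~Taylor, ``Selective inference with a randomized response,'' \emph{Ann. Statist.}, vol.~46, 2018.

\bibitem{Gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.

\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{BL} M.~Ben-Or and N.~Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. IEEE FOCS}, 1985.

\bibitem{TZP} C.~Thrampoulidis, I.~Zadik, and Y.~Polyanskiy, ``A simple bound on the BER of the MAP decoder for massive MIMO systems,'' in \emph{Proc. IEEE ICASSP}, 2019.

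\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\end{thebibliography}

\end{document}
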